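# Exact Limits of Debiasing AI Feedback with Repeated Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased alignment corrects an AI judge by reweighting human comparisons. The weights come from a fitted model of the policy that generated the compared responses. When this model is wrong, some judge bias survives any number of human labels. We determine how much survives when each prompt has $k$ independent responses and the fitted generator has relative error at most $\eta$. The minimax surviving fraction is the maximum modulus of a Zolotarev polynomial. It equals $2\eta/(1+\eta^2)$ for $k=2$ and has order $\eta^{k-1}$ for fixed $k$. The result is exact under a support condition, and holds within a universal factor whenever no response has fitted probability above $1/4$. One binary label per prompt attains the limit, and exact human preferences on all observed pairs cannot improve it. We also characterize confidence intervals that are valid for every generator and every judge. With $n$ prompts, $m$ possible responses and generator error $\varepsilon$, their optimal length has order $\varepsilon+(m/n)^{1/4}$ for two responses, and $\varepsilon^2+(m/n)^{1/2}$ for any larger fixed number.

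*Keywords:* LLM-as-a-Judge; Preference learning; Minimax estimation; Zolotarev polynomials; Honest inference.

## 1 Introduction

A language model is often evaluated by its win rate, the probability that a human prefers its response to that of a reference model. An AI judge estimates this quantity cheaply but with bias. Xia et al. (2026) correct the bias with human comparisons of responses drawn from a different, possibly unknown, generator. Their DIPO estimator, like the doubly robust estimator of Xu et al. (2025), has a remainder bounded by the product of the judge error and the generator error. For a persistently biased judge, this remainder is of first order in the generator error.

These data have an unusual feature: the generator is sampled twice at the same prompt. Further responses are often available. For example, the summarization data of Xia et al. (2026) contain 92,858 comparisons on 14,767 prompts, and one comparison per prompt is retained. Unlabeled responses inform only the generator, on which the win rate does not depend, so first-order efficiency theory gives no reason to keep them.

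Several lines of statistical work bear on this setting. With one treatment draw per covariate value, an unrestricted propensity score prevents uniformly consistent estimation (Robins and Ritov, 1997), and the product remainder is optimal for black-box nuisance estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Replicates are known to permit higher-order bias correction (Bonhomme et al., 2026), in the spirit of higher-order influence functions (Robins et al., 2008). The closest work is Lee and Weidner (2026), who bound treatment effects using polynomials in the propensity score, estimated from units with equal covariates. Their two-unit bounds have width quadratic in the propensity error, and our three-response interval is a pairwise counterpart. Their optimality results compare bounds within a specified class. Ours concern all estimators and all intervals, with outcomes attached to pairs.

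We also borrow established tools. Polynomial approximation and moment matching are used by Cai and Low (2011), by Davezies et al. (2021) for panel data, and by Ma et al. (2021) for off-policy evaluation. Lee and Barber (2021) certify a fitted model from repeated covariates. Paired perturbations are taken from Paninski (2008), and an $n^{-1/4}$ barrier for honest confidence sets goes back to Li (1989).

Our question is the following: *when the fitted generator is wrong, how much judge bias survives unlimited human labeling, and how does this depend on the number of responses per prompt?* The contributions are:

- We identify the minimax surviving fraction. The estimator uses one label per prompt, while the lower bound allows exact preferences on every observed pair. The constant also governs policy regret.
- We determine the optimal length of honest intervals jointly in the sample size, the number of possible responses and the generator error. A third response squares the optimal length. A fourth does not change its order.
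- We extend the upper bounds to arbitrary response spaces, without overlap, when the judge bias depends on finitely many features with prompt-specific coefficients.

Section 2 describes the data and Section 3 constructs the procedures. Section 4 states the guarantees, Section 5 evaluates the constants, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Preference Data

Let $X\sim\mathbb P_X$ be a prompt. Until Section 4.3, responses lie in a set of size $m$. A target policy $\pi$ and a reference policy $\rho$ are known. The generator $\mu$ of the human dataset is unknown, and $q>0$ is a fitted version of it. We usually suppress the argument $x$.

Let $g(y,y')$ and $\tilde g(y,y')$ be the probabilities that a human and the judge prefer $y$ to $y'$. We require $g(y,y')+g(y',y)=1$, and likewise for $\tilde g$. Averaging the judge over both presentation orders ensures this. The judge error $d=g-\tilde g$ is then antisymmetric. No Bradley–Terry model is imposed. We treat $q$ and $\tilde g$ as fixed and known, and call $(\mu,g)$ a *model*.

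The human dataset contains $n$ independent copies of the record
$$
(X,Y_1,\dots,Y_k,Z),\qquad Y_1,\dots,Y_k\mid X\overset{\text{iid}}{\sim}\mu,\qquad Z\mid X,Y_{1:k}\sim\operatorname{Bernoulli}\{g(Y_1,Y_2)\}.
$$
Only the first pair is labeled. The case $k=2$ is the setting of Xia et al. (2026).

### 2.2 Debiased Win-Rate Estimation

The target is $P=\mathbb E_X\sum_{y,y'}\pi(y)\rho(y')g(y,y')$. Let $P_{\rm DM}$ be the same expression with $\tilde g$ in place of $g$. An independent AI sample estimates it without bias by $\hat P_{\rm DM}$, an average of $N\ge n$ independent terms in $[0,1]$. The law of this sample does not depend on the model. Define
$$
t(y)=\frac{\mu(y)}{q(y)},\qquad a(y,y')=\frac{\pi(y)\rho(y')-\pi(y')\rho(y)}{2q(y)q(y')}.
$$
Write $\mathbb E_q$ for expectation over $X$ and two independent responses $y,y'$ from $q$. Abbreviate $t=t(y)$ and $t'=t(y')$. Antisymmetry gives
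$$
P-P_{\rm DM}=\mathbb E_q[ad]. \tag{1}
$$
With exact judge probabilities, DIPO adds to $\hat P_{\rm DM}$ the sample mean of $a(Y_1,Y_2)\{Z-\tilde g(Y_1,Y_2)\}$. Its bias is $\mathbb E_q[ad(tt'-1)]$.

## 3 Debiasing Framework with Repeated Responses

### 3.1 Polynomial Weights

Put $H_{lr}=\mathbb I(Y_r=Y_l)/q(Y_l)$ for $r\ne l$, so that $\mathbb E(H_{lr}\mid X,Y_l)=t(Y_l)$. For a polynomial $Q(s,s')=\sum_{j+l\le k-2}c_{jl}s^j(s')^l$, define
$$
W_Q=a(Y_1,Y_2)\sum_{j,l}c_{jl}\prod_{r=3}^{j+2}H_{1r}\prod_{r=j+3}^{j+l+2}H_{2r},\qquad
\hat P_Q=\hat P_{\rm DM}+\mathbb E_n\big[W_Q\{Z-\tilde g(Y_1,Y_2)\}\big],
$$
where $\mathbb E_n$ averages over records and empty products equal one. Each product uses distinct extra responses. Conditioning on $(X,Y_1,Y_2,Z)$ therefore yields
$$
\mathbb E\hat P_Q-P=\mathbb E_q\big[ad\{tt'Q(t,t')-1\}\big]. \tag{2}
$$
The choice $Q=1$ recovers DIPO.

To choose $Q$, fix $0<\eta<1$, let $I=[1-\eta,1+\eta]$, and set
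$$
\zeta_k=\zeta_k(\eta)=\min\Big\{\max_{s\in I}|R(s)|:\ \deg R\le k,\ R(0)=1,\ R'(0)=0\Big\}. \tag{3}
$$
The derivative constraint arises because a comparison consumes two responses. Write the minimizer as $R_k(s)=1-s^2f_k(s)$, and average $f_k$ along the segment between the two arguments:
$$
Q_k(s,s')=\int_0^1f_k\{vs+(1-v)s'\}\,dv. \tag{4}
$$
This polynomial has total degree at most $k-2$. The proposed estimator is $\hat P_{Q_k}$.

### 3.2 Confidence Intervals from Collisions

When no bound $\eta$ is available, ties between responses measure the generator error. Define $\chi=\mathbb E_q(t-1)^2$. Then $\mathbb EH_{12}=1+\chi$, however irregularly $\mu$ depends on the prompt.

> **Algorithm 1 (Collision-certified interval at level $1-\alpha$).**
> *Input:* the data and a constant $K\ge1$ with $q\ge1/(Km)$ and $\pi,\rho\le Kq$.
> 1. Set $\delta=\{2Km/(\alpha n)\}^{1/2}$. If $\delta>1$, return $[0,1]$.
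> 2. Compute $\hat\chi=\mathbb E_nH_{12}-1$ and $U=2\{\max(\hat\chi,0)+\delta\}$.
> 3. If $k=2$, form $\hat P_Q\pm2K^2\sqrt U$ with $Q=1$.
> 4. If $k\ge3$, form $\hat P_Q\pm4K^2U$ with $Q(s,s')=3-s-s'$.
> 5. Return the intersection of this closed interval with $[0,1]$.

## 4 Theoretical Properties

### 4.1 Theoretical Results for Estimation

**Assumption 1 (Prompts and coverage).** The law $\mathbb P_X$ is nonatomic on a standard Borel space, and $q\ge q_{\min}>0$.

**Assumption 2 (Nuisance accuracy).** The model belongs to
$$
\mathcal M(\eta,h)=\{(\mu,g):\ |t-1|\le\eta,\ |d|\le h\},
$$
where $h(x,y,y')$ is symmetric in $(y,y')$ and $0\le h\le\min(\tilde g,1-\tilde g)$.

Assumption 1 says that prompts do not recur. Assumption 2 bounds the two errors without imposing smoothness in the prompt. By (1), the worst-case bias from trusting the judge is $B=\mathbb E_q[|a|h]$. For measurable families of response sets $S=(S_x)$, define
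$$
B_S=\mathbb E_q\big[|a|h\,\mathbb I(y,y'\in S_X)\big],\qquad B^\circ=\sup\{B_S:\ q(S_x)\le1/2\text{ for all }x\}.
$$
Let $\mathcal R_{n,k}=\inf_{\hat P}\sup_{\mathcal M(\eta,h)}\mathbb E|\hat P-P|$. Let $\mathcal R^{\rm all}_{n,k}$ be the same risk when $Z$ is replaced by the exact values $g(Y_r,Y_l)$ for all $r,l\le k$.

**Lemma 1 (The extremal polynomial).** *Let $k\ge2$ and $\theta=\eta/(1+\sqrt{1-\eta^2})$.*

*(i) For all $s,s'\in I$, $\ |1-ss'Q_k(s,s')|\le\zeta_k$.*

*(ii) There are $\tau_1,\dots,\tau_k\in I$ and nonzero $\lambda_1,\dots,\lambda_k$ such that*
$$
\sum_j|\lambda_j|=1,\qquad \sum_j\lambda_j=\zeta_k,\qquad \sum_j\lambda_j\tau_j^l=0\quad(2\le l\le k).
$$

*(iii) We have*
$$
\zeta_2=\frac{2\eta}{1+\eta^2},\qquad \zeta_3=\frac{(1+\eta^2/3)^3-(1-\eta^2)^2}{(1+\eta^2/3)^3+(1-\eta^2)^2},\qquad 1-\theta^2\le\frac{\zeta_k}{k\theta^{k-1}}\le2\sqrt{\frac{1+\eta}{1-\eta}}.
$$

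The proof shows that $R_k$ has degree $k$ and $k$ alternation points on $I$. It is therefore a rescaled Zolotarev polynomial (Achieser, 1956). Part (i) reduces the bivariate approximation problem in (2) to this univariate one without loss.

**Theorem 1 (Exact surviving bias).** *Under Assumptions 1–2, for all $n\ge1$ and $k\ge2$,*
$$
\zeta_kB^\circ\ \le\ \mathcal R^{\rm all}_{n,k}\ \le\ \mathcal R_{n,k}\ \le\ \sup_{\mathcal M(\eta,h)}\mathbb E|\hat P_{Q_k}-P|\ \le\ \zeta_kB+\frac C{\sqrt n},
$$
*where $C$ depends only on $k,\eta,q_{\min}$. If $q\le1/4$ everywhere, then $B^\circ\ge B/28$. If, at every prompt, the union of the supports of $\pi$ and $\rho$ has $q$-mass at most $1/2$, then*
$$
\lim_{n\to\infty}\mathcal R_{n,k}=\lim_{n\to\infty}\mathcal R^{\rm all}_{n,k}=\zeta_k(\eta)\,B.
$$

Under either condition, the product order $\eta B$ cannot be improved for $k=2$. Each additional unlabeled response contributes another power of $\eta$. Labeling the additional responses, even without noise, leaves the limit in the last display unchanged. The estimator does not use $h$, so it attains this limit for all bias envelopes simultaneously.

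**Corollary 1 (Policy regret).** *Under Assumptions 1–2, let $\Pi$ be a finite class of policies with finite, known penalties $\beta D_{\rm KL}(\pi\|\rho)$. Let $J(\pi)=P(\pi)-\beta D_{\rm KL}(\pi\|\rho)$, and let $\hat\pi$ maximize the same criterion with $\hat P_{Q_k}(\pi)$ in place of $P(\pi)$. Then*
$$
\mathbb E\Big\{\max_\Pi J-J(\hat\pi)\Big\}\le2\zeta_k\max_{\pi\in\Pi}B(\pi)+C\sqrt{\log(2|\Pi|)/n}.
$$
*If $\Pi=\{\pi,\rho\}$, $\beta=0$ and $\tilde g\equiv1/2$, every selection rule has worst-case expected regret at least $\zeta_kB^\circ/2$.*

### 4.2 Theoretical Results for Confidence Intervals

We now drop Assumption 2. A closed interval $\mathcal C\subset[0,1]$ is *honest* if it covers $P$ with probability at least $1-\alpha$ under every model. This includes generators that miss part of the support of $\pi$. Define
$$
\ell_{n,k}(\varepsilon)=\inf_{\mathcal C\text{ honest}}\ \sup_{(\mu,g):\,\chi\le\varepsilon^2}\mathbb E|\mathcal C|.
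$$

**Assumption 3 (Regular design).** For some $K\ge1$, we have $m\ge4K^3$ and, at every prompt,
$$
\frac1{Km}\le q\le\frac Km,\qquad \pi,\rho\le Kq,\qquad \operatorname{TV}(\pi,\rho)\ge\frac1K.
$$

Assumption 3 involves only known quantities. The last inequality excludes the trivial case $\pi=\rho$, in which $P=1/2$. The upper bound below needs only the input conditions of Algorithm 1.

**Theorem 2 (Optimal honest length).** *Under Assumptions 1 and 3, for $0<\alpha\le1/4$, $n\ge1$ and $\varepsilon\ge0$,*
$$
\ell_{n,k}(\varepsilon)\asymp
\begin{cases}
\min\{1,\ \varepsilon+(m/n)^{1/4}\},&k=2,\\[2pt]
\min\{1,\ \varepsilon^2+(m/n)^{1/2}\},&k\ge3,
\end{cases}
$$
*with constants depending only on $k,K,\alpha$. Algorithm 1 is honest and attains these orders for all $\varepsilon$ simultaneously. Moreover, the lower bound for $\varepsilon=0$ holds at each individual model with $\mu=q$ and $1/4\le g\le3/4$.*

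Ordinary comparison data thus support shrinking intervals whose validity needs no nuisance-rate condition. For fixed $m$, their length cannot fall below order $n^{-1/4}$, even when the judge and the fitted generator both happen to be correct. The reason is that a generator error $\gamma$ can shift the win rate by order $\gamma$ while changing the collision probabilities only by order $\gamma^2$. A third response exposes the association between generator error and judge error, and removes this barrier.

### 4.3 Theoretical Results for Large Response Spaces

By Theorem 2, some structure is necessary once $m$ is comparable to $n$. We now allow any measurable response space.

**Assumption 4 (Feature-dependent bias).** There are known features $\phi(x,y)\in\mathbb R^p$ with $\|\phi\|^2\le L$ such that $d(y,y')=\phi(y)^\top D_x\phi(y')$. The unknown matrices $D_x$ are antisymmetric and satisfy $\|D_x\|_F\le b$.

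For example, features spanning the constant and the response length allow a verbosity bias whose size and sign vary arbitrarily between prompts. The features should be whitened under the fitted generator, so that $\Sigma_x=\mathbb E_\mu(\phi\phi^\top\mid x)$ equals $I_p$ when the fit is correct.

Let $\bar\phi_\pi$ and $\bar\phi_\rho$ be the conditional feature means under the two policies. Put $A_x=(\bar\phi_\pi\bar\phi_\rho^\top-\bar\phi_\rho\bar\phi_\pi^\top)/2$ and $G_r=\phi(Y_r)\phi(Y_r)^\top$. Define $\hat P_Q$ using
$$
W_Q=\sum_{j,l}c_{jl}\,\phi(Y_1)^\top G_3\cdots G_{j+2}\,A_X\,G_{j+3}\cdots G_{j+l+2}\,\phi(Y_2).
$$

**Theorem 3 (Debiasing without overlap).** *Suppose Assumption 4 holds.*

*(i) If $\|\Sigma_x-I_p\|_{\rm op}\le\eta$ for all $x$, then*
$$
\mathbb E|\hat P_{Q_k}-P|\le\zeta_k\,b\,\mathbb E\|A_X\|_F+C/\sqrt n.
$$
*No estimator achieves a smaller factor than $\zeta_k$ for all feature maps and policies.*

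*(ii) Let $\chi_\phi=\mathbb E\|\Sigma_X-I_p\|_F^2$. There are intervals with coverage $1-\alpha$ for every $\mu$ whose expected length is at most $C(\chi_\phi^{1/2}+n^{-1/4})$ for $k=2$, and $C(\chi_\phi+n^{-1/2})$ for $k\ge3$.*

*The constants depend only on $k,\eta,p,L,b,\alpha$.*

Theorem 3 needs neither ties nor density ratios. The generator may be singular with respect to both policies.

## 5 Numerical Illustration

Table 1 evaluates Lemma 1 under the support condition of Theorem 1. The DIPO column is its worst-case factor $2\eta+\eta^2$, attained when $t=1+\eta$ on the supports of the policies.

| $\eta$ | DIPO | Optimal, $k=2$ | Optimal, $k=3$ | Optimal, $k=5$ |
|---|---|---|---|---|
| 0.10 | 0.210 | 0.198 | 0.015 | $\le0.00007$ |
| 0.25 | 0.563 | 0.471 | 0.095 | $\le0.0034$ |
| 0.50 | 1.250 | 0.800 | 0.387 | $\le0.090$ |

*Table 1: Fraction of worst-case judge bias remaining as $n\to\infty$. Entries are computed from the formulas and are not simulation results.*

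Suppose the judge may be wrong by ten win-rate points and $\eta=0.25$. With two responses per prompt, no amount of annotation guarantees an error below 4.7 points. One more unlabeled response lowers this limit to 0.95 points.

## 6 Conclusion

Under a misspecified generator, the limit of debiasing is set by the number of responses per prompt, and one human label per prompt suffices to reach it. Ties between responses certify the fitted generator, so duplicates should be retained during preprocessing.

The results have limitations. They require conditionally independent responses from a common generator, which curated datasets may violate. The constant $C$ in Theorem 1 can grow rapidly with $k$ and $1/q_{\min}$, and we have not optimized it. For policies with full support and $q\le1/4$, we determine the limiting risk only within a factor of 28. The lower bounds allow general preferences, as DIPO does, and need not hold under a Bradley–Terry restriction. We have not tested the procedures on language models.

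## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K., and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Davezies, L., D'Haultfœuille, X., and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Lee, S. and Weidner, M. (2026). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

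Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Xia, X., Xia, Z., Zhang, L., and Cai, Z. (2026). A statistical framework for alignment with biased AI feedback. arXiv:2602.08259.

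Xu, E., Ye, K., Zhou, H., Zhu, L., Quinzan, F., and Shi, C. (2025). Doubly robust alignment for large language models. arXiv:2506.01183.

## Appendix A: Theoretical Proofs

### A.1 Conventions and a Reduction

Procedures may be randomized. In lower bounds they may know $\mathbb P_X$, and we absorb the AI sample into their randomization. We may also restrict estimators there to $[0,1]$.

Let $\omega$ be a random variable with finitely many values, indexing models $(\mu_\omega,g_\omega)$. A *patchwork* is a model that agrees at each prompt with one of these models. Let $\overline{\mathbb Q}$ be the law of one record after averaging over $\omega$, and let $\bar P$ be the average win rate.

**Lemma A.1.** *For fixed $n$, there are priors on patchworks under which the law of the sample tends to $\overline{\mathbb Q}^n$ in total variation and $P\to\bar P$ in $L^2$. Consequently, any bound on absolute risk, coverage or expected length that holds for all patchworks also holds under $\overline{\mathbb Q}^n$, with target $\bar P$.*

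*Proof.* Partition the prompt space into $M$ cells of probability $1/M$. Use an independent copy of $\omega$ on each cell. Given prompts in distinct cells, the records have the same conditional law as under $\overline{\mathbb Q}^n$. The total variation distance is thus at most $n^2/M$.

The win rate is a sum of $M$ independent terms in $[0,1/M]$, with total mean $\bar P$. Its variance is at most $1/(4M)$. Letting $M\to\infty$ transfers the risk and length bounds, since the losses are bounded. For coverage we obtain $\overline{\mathbb Q}^n\{\operatorname{dist}(\bar P,\mathcal C)\le r\}\ge1-\alpha$ for every $r>0$. Let $r\downarrow0$ and use that $\mathcal C$ is closed. ∎

### A.2 Proofs of the Main Results

**Proof of Lemma 1.** A nonzero element of $\operatorname{span}\{s^2,\dots,s^k\}$ has at most $k-2$ zeros in $I$. This span is therefore a Haar space of dimension $k-1$. By Chebyshev's alternation theorem (Achieser, 1956), the best approximation to $1$ from this space is unique. It is characterized by an error that attains its maximum modulus, with alternating signs, at $k$ points $\tau_1<\dots<\tau_k$.

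This error is $R_k$, and $\zeta_k>0$ because $R_k(0)=1$. Alternation and Rolle's theorem give $k-2$ zeros of $R_k'$ in $I$. There is another at zero, so $\deg R_k=k$.

(i) Put $z_v=vs+(1-v)s'\in I$. Direct integration gives $\int_0^1ss'z_v^{-2}\,dv=1$. Hence
$$
1-ss'Q_k(s,s')=\int_0^1R_k(z_v)\,\frac{ss'}{z_v^2}\,dv,
$$
which is an average of values of $R_k$ on $I$.

(ii) Set $\lambda_j=c\,\tau_j^{-2}\prod_{l\ne j}(\tau_j-\tau_l)^{-1}$. A divided difference of order $k-1$ annihilates polynomials of degree at most $k-2$. This gives the moment identities. The signs of $\lambda_j$ alternate, so we can choose $c$ with $\sum_j|\lambda_j|=1$ and $\operatorname{sgn}\lambda_j=\operatorname{sgn}R_k(\tau_j)$. Then $\sum_j\lambda_j=\sum_j\lambda_jR_k(\tau_j)=\zeta_k$.

(iii) For $k=2$, the polynomial $1-s^2/(1+\eta^2)$ equals $\pm2\eta/(1+\eta^2)$ at the endpoints of $I$.

For $k=3$, consider $f(s)=s^2(3+\eta^2-2s)$. On $I$ it has minimum $m_0=(1-\eta^2)^2$ at both endpoints, and maximum $m_1=(1+\eta^2/3)^3$ at $s=1+\eta^2/3$. Thus $1-2f/(m_0+m_1)$ alternates at three points, with modulus $(m_1-m_0)/(m_1+m_0)$.

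For the general lower bound, note that $(\theta+\theta^{-1})/2=1/\eta$. Define
$$
F(z)=\zeta_k^{-1}z^kR_k\{1-\eta(z+z^{-1})/2\}.
$$
This is a polynomial bounded by one on the unit circle, hence on the disc. At $z=\theta$ the argument of $R_k$ is zero, so $F'(\theta)=k\theta^{k-1}/\zeta_k$. The Schwarz–Pick inequality gives $|F'(\theta)|\le(1-\theta^2)^{-1}$, as required.

For the upper bound, let $T$ be the Chebyshev polynomial of degree $k-1$, and put
$$
R(s)=(1+\nu s)\frac{T\{(1-s)/\eta\}}{T(1/\eta)},\qquad \nu=\frac{T'(1/\eta)}{\eta\,T(1/\eta)}.
$$
This polynomial is feasible in (3). The identity $T(\cosh u)=\cosh\{(k-1)u\}$ gives $T(1/\eta)\ge\theta^{1-k}/2$ and $0\le\nu\le(k-1)/\sqrt{1-\eta^2}$. On $I$ we have $|T\{(1-s)/\eta\}|\le1$ and $1+\nu s\le k\sqrt{(1+\eta)/(1-\eta)}$. The bound follows. ∎

**Proof of Theorem 1.**

*Step 1: Upper bound.* By (2) and Lemma 1(i), the absolute bias of $\hat P_{Q_k}$ is at most $\zeta_kB$. Its summands are bounded in terms of $k,\eta,q_{\min}$, so its standard deviation is at most $C/\sqrt n$. Also $\mathcal R^{\rm all}_{n,k}\le\mathcal R_{n,k}$, because $Z$ can be simulated from $g(Y_1,Y_2)$.

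*Step 2: Two families of models.* Fix $S$ with $c_x=q(S_x)\le1/2$, and define the affine function
$$
\ell_x(s)=1-(s-1)\frac{c_x}{1-c_x}.
$$
It maps $I$ into $I$ and satisfies $c_xs+(1-c_x)\ell_x(s)=1$. Draw $\omega=j$ with probability $|\lambda_j|$. For $\sigma\in\{-1,1\}$, set
$$
t_j(y)=\begin{cases}\tau_j,&y\in S_x,\\ \ell_x(\tau_j),&y\notin S_x,\end{cases}
\qquad d_{\sigma,j}=\sigma\operatorname{sgn}(\lambda_j)\operatorname{sgn}(a)\,h\,\mathbb I(y,y'\in S_x).
$$
Then $qt_j$ is a probability distribution and $\tilde g+d_{\sigma,j}$ is a valid preference function. Every patchwork belongs to $\mathcal M(\eta,h)$. By (1) and Lemma 1(ii), the average win rates are
$$
\bar P_\sigma=P_{\rm DM}+\sigma\zeta_kB_S.
$$

*Step 3: The averaged record laws coincide.* Fix $x$ and a response vector $(y_1,\dots,y_k)$ with $l$ coordinates in $S_x$. If $l\le1$, all revealed preferences equal $\tilde g$, whatever the value of $\sigma$.

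If $l\ge2$, the revealed array depends on $(\sigma,\omega)$ only through $\sigma\operatorname{sgn}\lambda_\omega$. Moreover,
$$
\mathbb P(y_{1:k},\lambda_\omega>0\mid x)-\mathbb P(y_{1:k},\lambda_\omega<0\mid x)=\prod_{r=1}^kq(y_r)\sum_j\lambda_j\tau_j^l\,\ell_x(\tau_j)^{k-l}=0,
$$
because $s^l\ell_x(s)^{k-l}\in\operatorname{span}\{s^2,\dots,s^k\}$. Given the responses, $\operatorname{sgn}\lambda_\omega$ is therefore a fair sign. The law of the responses does not involve $\sigma$, so both families have the same averaged record law $\overline{\mathbb Q}$.

By Lemma A.1, the worst-case risk of any estimator is at least
$$
\max_\sigma\mathbb E_{\overline{\mathbb Q}^n}|\hat P-\bar P_\sigma|\ge\zeta_kB_S.
$$
Take the supremum over $S$.

*Step 4: Comparison of $B^\circ$ with $B$.* The weight $a(y,y')$ vanishes unless both responses lie in the union of the two supports. The support condition thus gives $B^\circ=B$.

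If $q\le1/4$, start from singletons and repeatedly merge two blocks that each have mass at most $1/8$. The final blocks have mass at most $1/4$, and at most one has mass at most $1/8$. There are therefore at most eight blocks. Their at most 28 pairwise unions have mass at most $1/2$, and every response pair lies in one of them. At each prompt, some set of mass at most $1/2$ thus captures at least $1/28$ of that prompt's contribution to $B$. A best set can be chosen measurably, since there are finitely many subsets. ∎

**Proof of Corollary 1.** The regret is at most $2\max_\pi|\hat P_{Q_k}(\pi)-P(\pi)|$. Each absolute bias is at most $\zeta_kB(\pi)$. The summands are bounded uniformly in $\pi$, so Hoeffding's inequality and a union bound give the stochastic term.

For the lower bound, $P(\rho)=1/2$ in every model. The two families above have average values $1/2\pm\zeta_kB_S$ for $\pi$. Under their common law, a rule selects one of the two policies with probability at least $1/2$. For one value of $\sigma$, that policy is worse by $\zeta_kB_S$. Apply the convergence in Lemma A.1 and take the supremum over $S$. ∎

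**Proof of Theorem 2.**

*Step 1: The certificate.* The upper bound is trivial if $\delta>1$, so assume $\delta\le1$. Each $H_{lr}$ lies in $[0,Km]$ and has mean $1+\chi$. Thus
$$
\mathbb EH_{lr}^2\le Km(1+\chi),\qquad \operatorname{Var}\hat\chi\le\alpha\delta^2(1+\chi)/2.
$$
By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$
|\hat\chi-\chi|\le\delta\sqrt{1+\chi}\le\delta+\chi/2.
$$
On this event $\chi\le U$. We always have $\delta\le U/2$, and the variance bound gives $\mathbb EU\le3\chi+4\delta$.

*Step 2: Coverage and length.* Put $u=t-1$ and $u'=t'-1$. Then
$$
tt'-1=ut'+u',\qquad tt'(3-t-t')-1=-\{u^2t'+(u')^2t+uu'\}. \tag{5}
$$
We have $|a|\le K^2/2$, $|d|\le1$, $t\ge0$ and $\sum_yq(y)t(y)=1$. By (2), the absolute bias is at most $K^2\sqrt\chi$ for $k=2$, and at most $3K^2\chi/2$ for $k\ge3$.

For $k=2$, the variance is at most $(1+K^4)/(4n)\le K^4\alpha\delta^2/2$. With probability at least $1-\alpha/2$, the estimator is within $K^2\delta\le K^2\sqrt U$ of its mean.

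For $k\ge3$, we have $\mathbb E(3-H_{13}-H_{23})^2\le9+4Km(1+\chi)$. The variance is therefore at most $4K^5m(1+\chi)/n$. With probability at least $1-\alpha/2$, the estimator is within $2K^2\delta\sqrt{1+\chi}$ of its mean. This is at most $2K^2U$ when $\chi\le U$.

A union bound proves honesty in both cases. The bound on $\mathbb EU$ and Jensen's inequality give the stated lengths.

*Step 3: A perturbation for the term in $m/n$.* Fix a model $(q,g_0)$ with $1/4\le g_0\le3/4$, win rate $P_0$ and record law $\mathbb Q_0$. At each prompt, let $V=\{y:\pi(y)>\rho(y)\}$. Since $1/K\le\pi(V)\le K^2|V|/m$, we have $|V|\ge4$. For $y\in V$, put
$$
w(y)=2\sum_{y'\notin V}q(y)q(y')a(y,y')=\pi(y)\rho(V^c)-\rho(y)\pi(V^c)\ge0.
$$
These weights sum to $\operatorname{TV}(\pi,\rho)\ge1/K$. If $|V|$ is odd, discard an element of smallest weight. The remaining set $V^*$ has even size and total weight at least $1/(2K)$.

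Match the elements of $V^*$ in pairs, following a fixed ordering of the responses. Give the two members of each pair opposite fair signs $v(y)$, independently across pairs. For $0<\gamma\le1$ and $y\in V^*$, define
$$
\gamma_y=\frac{\gamma}{Kmq(y)}\in[\gamma/K^2,\gamma],\qquad t(y)=1+\gamma_yv(y),\qquad \psi(y)=v(y)-\gamma_y.
$$
Set $t=1$ elsewhere. The perturbations cancel within pairs, so $qt$ is a probability distribution.

Let $\kappa=1/8$ if $k=2$, and $\kappa=\gamma/8$ if $k\ge3$. Set $g(y,y')=g_0(y,y')+\kappa\psi(y)$ for $y\in V^*$ and $y'\notin V$. Define the reversed comparisons by complementation, and leave all others unchanged. This is valid because $|\kappa\psi|\le1/4$. Averaging over the signs gives
$$
P_0-\bar P=\kappa\,\mathbb E_X\sum_{y\in V^*}w(y)\gamma_y\ge\frac{\kappa\gamma}{2K^3}. \tag{6}
$$
The shift in $\psi$ was chosen so that
$$
t(y)\psi(y)=(1-\gamma_y^2)v(y), \tag{7}
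$$
which has mean zero.

*Step 4: Indistinguishability.* The likelihood ratio of $\overline{\mathbb Q}$ to $\mathbb Q_0$ is
$$
\Lambda=\mathbb E_v\prod_{r=1}^kt(y_r)+\xi\,\mathbb E_v\Big[(g-g_0)(y_1,y_2)\prod_{r=1}^kt(y_r)\Big].
$$
Here $\xi=1/g_0(y_1,y_2)$ if $z=1$ and $\xi=-1/\{1-g_0(y_1,y_2)\}$ otherwise, so $|\xi|\le4$.

Let $\mathcal E$ be the event that two coordinates of the response vector lie in the same matched pair, possibly with equal values. Then $\mathbb Q_0(\mathcal E)\le k^2K/m$. Outside $\mathcal E$ the relevant signs are independent, and (7) gives $\Lambda=1$.

On $\mathcal E$, expand the first product. Its linear terms have mean zero, so its expectation is within $2^k\gamma^2$ of one. The second term of $\Lambda$ vanishes unless one labeled response $y$ lies in $V^*$ and the other lies outside $V$. In that case, by (7), it equals
$$
\pm\,\xi\kappa(1-\gamma_y^2)\,\mathbb E_v\Big[v(y)\Big\{\prod_{r=3}^kt(y_r)-1\Big\}\Big].
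$$
This is zero for $k=2$. For $k\ge3$ its modulus is at most $4\kappa2^k\gamma\le2^k\gamma^2$. In both cases,
$$
\mathbb E_{\mathbb Q_0}(\Lambda-1)^2\le4^{k+1}k^2K\gamma^4/m.
$$
Choose $\gamma=c\min\{1,(m/n)^{1/4}\}$, with $c=c(k,K)$ small enough that this is at most $1/(16n)$. Then
$$
\operatorname{TV}(\overline{\mathbb Q}^n,\mathbb Q_0^n)\le\tfrac12\{\exp(1/16)-1\}^{1/2}<\tfrac14.
$$
By Lemma A.1, an honest interval contains both $P_0$ and $\bar P$ with $\mathbb Q_0^n$-probability at least $1-2\alpha-1/4\ge1/4$. By (6), its expected length at $(q,g_0)$ is at least $\kappa\gamma/(8K^3)$. This has order $\gamma$ for $k=2$ and $\gamma^2$ for $k\ge3$, which proves the last assertion of the theorem.

*Step 5: The term in $\varepsilon$.* Let $\varepsilon>0$. Use the two families from the proof of Theorem 1, centered at the constant preference $1/2$ and with $h=1/4$. At each prompt,
$$
\sum_{y,y'}q(y)q(y')|a(y,y')|\ge\sum_{y\in V}w(y)\ge1/K,
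$$
and $q\le K/m\le1/4$. By Step 4 of that proof, we can choose $S_x$ whose conditional contribution to $B_S$ is at least $1/(112K)$ at every prompt.

For $k=2$, take $\eta=\min(\varepsilon,1/2)$, so that $\zeta_2\ge\eta$. For $k\ge3$, take $\eta=1/2$ and replace $S_x$ by the empty set outside a set of prompts of probability $\min(1,\varepsilon^2)$. In either case every patchwork has $\chi\le\varepsilon^2$.

Under the common averaged law, an honest interval contains both points $1/2\pm\zeta_kB_S$ with probability at least $1/2$. Lemma A.1 therefore gives $\ell_{n,k}(\varepsilon)\ge\zeta_kB_S$. This is at least a constant multiple of $\min(1,\varepsilon)$ for $k=2$, and of $\min(1,\varepsilon^2)$ for $k\ge3$. Together with Step 4, this proves the lower bounds. ∎

**Proof of Theorem 3.** Antisymmetry gives $P-P_{\rm DM}=\mathbb E\langle A_X,D_X\rangle_F$. Given $X=x$, independence of the responses shows that the $(j,l)$ term of $W_Q\{Z-\tilde g(Y_1,Y_2)\}$ has mean
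$$
c_{jl}\,\big\langle\Sigma_x^{j+1}A_x\Sigma_x^{l+1},D_x\big\rangle_F.
$$
Express $A_x$ and $D_x$ in an orthonormal eigenbasis of $\Sigma_x$, with eigenvalues $t_1,\dots,t_p\in[0,L]$. The conditional bias of the correction is then
$$
\sum_{r,s}(A_x)_{rs}(D_x)_{rs}\{t_rt_sQ(t_r,t_s)-1\}. \tag{8}
$$

(i) Lemma 1(i) and Cauchy–Schwarz bound the modulus of (8) by $\zeta_kb\|A_x\|_F$. All summands are bounded, which gives the stochastic term.

For sharpness, take nonatomic prompts, $q$ uniform on four responses, $\pi$ and $\rho$ distinct point masses, and $\tilde g\equiv1/2$. Let $\phi(y)=e_y/\sqrt{q(y)}$, where $e_y$ is a coordinate vector. Then $\Sigma_x=\operatorname{diag}(t)$, $\|A_x\|_F^2=\mathbb E_q(a^2\mid x)$ and $\|D_x\|_F^2=\mathbb E_q(d^2\mid x)$. Take $h$ to be a small multiple of $|a|$, and $b^2=\mathbb E_qh^2$. Every model in $\mathcal M(\eta,h)$ satisfies the conditions of (i), and $B^\circ=B=b\,\mathbb E\|A_X\|_F$. Theorem 1 gives the matching lower bound.

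(ii) We have $\|A_x\|_F\le L$. By (5) and (8), the absolute bias is at most $C\chi_\phi^{1/2}$ for $Q=1$, and at most $C\chi_\phi$ for $Q(s,s')=3-s-s'$. The statistic
$$
\hat\chi_\phi=\mathbb E_n\operatorname{tr}\{(G_1-I_p)(G_2-I_p)\}
$$
is unbiased for $\chi_\phi$ and has bounded summands. By Chebyshev's inequality, with probability at least $1-\alpha$, both $\hat\chi_\phi$ and $\hat P_Q$ are within $C_1/\sqrt n$ of their means.

Put $U=\max(\hat\chi_\phi,0)+C_1/\sqrt n$. On this event $\chi_\phi\le U$. For a sufficiently large $C_2$, the interval $\hat P_Q\pm C_2\sqrt U$ for $k=2$, or $\hat P_Q\pm C_2U$ for $k\ge3$, therefore covers $P$. Finally, $\mathbb EU\le\chi_\phi+C/\sqrt n$, and Jensen's inequality gives the stated lengths. ∎
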